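# Best Response Gradients without Parameter Sharing: A Sharp Stability Threshold in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian Nash Equilibrium (BNE) of an auction can be learned by regressing each bidding function on its best response. This *BR gradient* and its cheaper variant, the *approximate BR gradient*, are known to converge quickly when all bidders share one linear strategy. We ask what happens when every bidder trains a separate, richer model. For $n$ bidders with uniform values and polynomial bids of degree $d$, the BR gradient converges locally if and only if $d\le n^2-n+1$. Convergence is geometric below this degree and of order $1/t$ at it. For general smooth priors and models, we give a criterion for stability under every preconditioner. It shows that the approximate method can be stable where the exact one is not, because its fallback step penalizes differences between the bidders' top bids. For the uniform prior, and for every smooth positive density once $n$ is large, the approximate method converges locally in every admissible model if and only if the fallback step size is at least half the Newton step size of the highest type. Its rate is then independent of $n$.

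## 1. Introduction

First-price auctions allocate advertising slots and public contracts, and their outcomes are usually predicted by Bayesian Nash Equilibrium. Closed forms are rare, so equilibria are often computed by training parametrized bidding functions (Bichler et al., 2021; Kohring et al., 2023).

Huang et al. (2025) showed that gradient ascent on utility slows down quadratically in the number of bidders. They proposed to minimize the squared distance between each bid and its best response instead. Their practical algorithm replaces the best response by a Newton step, with a gradient step of size $\gamma$ as a fallback. For both versions they proved rates independent of $n$, assuming uniform values and one linear strategy shared by all bidders.

Sharing is available only to bidders with identical priors, and it suppresses every error in which bidders differ. Such errors can grow. Take two uniform bidders, whose equilibrium bid is $v/2$. To first order in $c$, the best response to $v/2-cv^4$ is $v/2+\frac32cv^4$. Opposite quartic errors therefore reinforce each other.

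In this work, we determine when this effect defeats the two methods (Tab. 1).

*Table 1. Local behavior with uniform values, polynomial bids and a small learning rate.*

| Degree | Shared model, BR | Separate models, BR | Separate models, approximate BR with $\gamma\ge\frac{n-1}{2n^2}$ |
|---|---|---|---|
| $d\le n^2-n$ | geometric | geometric | geometric |
| $d=n^2-n+1$ | geometric | $\Theta(1/t)$ | geometric |
| $d\ge n^2-n+2$ | geometric | unstable | geometric |

Our contributions are as follows.

- We find the exact degree threshold of the BR gradient, including the critical case, which linearization does not decide. Below the threshold, the BR distance can already understate the true error by a factor exponential in $d^2/n^2$.
- We give a stability criterion for arbitrary smooth priors and models. With many bidders, it compares the regression leverage of the highest type with $2n^2+O(n)$, whatever the prior.
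- We prove local convergence of the approximate BR gradient with separate models of any finite dimension, and we find the smallest $\gamma$ for which this holds.

## 2. Preliminaries

### 2.1. Auction Game

There are $n\ge2$ risk-neutral bidders. Their values are independent, with cdf $F$ and a positive $C^\infty$ density $f$ on $[0,1]$. Bids are nonnegative. The *ex-interim* utility of bidder $i$ is
$$\bar u_i(v,b)=(v-b)\Pr\big(b>\max_{j\ne i}\beta_j(v_j)\big),$$
and $\mathrm{br}_i(v)$ is its maximizer in $b$. We call $\beta_j(1)$ the *top bid* of bidder $j$. Functions are measured in the inner product $\langle g,h\rangle=\int_0^1ghf\,dv$. Throughout, $N=n(n-1)$.

### 2.2. Bayesian Nash Equilibrium

The symmetric BNE is (Krishna, 2010)
$$\beta^*(v)=v-s(v),\qquad s=\frac{W}{F^{n-1}},\qquad W(v)=\int_0^vF(x)^{n-1}dx .$$
It is smooth, and $\beta^{*\prime}=(n-1)sf/F>0$ on $[0,1]$. For the uniform prior, $s(v)=v/n$.

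### 2.3. Gradient-Based Learning

**Assumption 2.1** (Admissible Model). Bidder $i$ uses $\beta_i=\beta_{\theta_i}$ with its own parameter $\theta_i\in\mathbb R^m$. The model is $C^\infty$ in $(v,\theta_i)$, bids zero at value zero, and equals $\beta^*$ at $\theta_i=0$. Its *features*, the components of $\psi=\nabla_{\theta_i}\beta_{\theta_i}|_{\theta_i=0}$, are linearly independent.

Let $\mathcal H$ be the span of the features and $\Gamma$ their Gram matrix. Write $\theta=(\theta_1,\dots,\theta_n)$ and $h_i=\psi^\top\theta_i$.

The *BR distance* of Huang et al. (2025) is $\mathcal L_{\rm BR}=\frac12\sum_i\|\beta_i-\mathrm{br}_i\|^2$. The *BR gradient* holds the best responses fixed and updates all bidders simultaneously:
$$\theta_i^{t+1}=\theta_i^t-\alpha Pg_i(\theta^t),\qquad g_i=\langle\beta_i-\mathrm{br}_i,\nabla_{\theta_i}\beta_i\rangle. \tag{1}$$
We allow a symmetric positive definite preconditioner $P$, which amounts to a linear change of parameters. The choice $P=\Gamma^{-1}$ corresponds to orthonormal features.

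The *approximate BR gradient* (their Algorithm 1) replaces $\mathrm{br}_i(v)$ in (1) by the following target, evaluated at $b=\beta_i(v)$:
$$\widehat{\mathrm{br}}_i(v)=\begin{cases}b-\partial_b\bar u_i/\partial_b^2\bar u_i,&\text{if }\partial_b^2\bar u_i<0\text{ and }|\partial_b\bar u_i|\le\tau,\\ b+\gamma\,\partial_b\bar u_i,&\text{otherwise.}\end{cases}$$
We take $\gamma\ge0$ and $0<\tau<1/(n-1)$. Their defaults, $\gamma=1$ and $\tau=0.01$, qualify for $n\le100$.

A method *converges locally* if $\theta=0$ is Lyapunov stable and attracts all nearby points. It *converges geometrically* if $\|\theta^t\|\le C\rho^t\|\theta^0\|$ for some $C$, some $\rho<1$ and all small $\theta^0$. It is *unstable* if $\theta=0$ is not Lyapunov stable. All proofs are in Appendix C.

## 3. Gradient Expansion

### 3.1. The Capped Best Response

Define the operator $Th=s'h-sh'$ and the cap $\bar b_i=\min_{j\ne i}\beta_j(1)$.

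**Lemma 3.1.** *Under Assumption 2.1, for small $\theta$ we have $\mathrm{br}_i=\min\{\widetilde{\mathrm{br}}_i,\bar b_i\}$, where $\widetilde{\mathrm{br}}_i$ is smooth in $(v,\theta)$ and*
$$\widetilde{\mathrm{br}}_i=\beta^*+\frac1{n-1}\sum_{j\ne i}Th_j+O(\|\theta\|^2).$$

Let $\bar h$ be the average of the $h_i$. The linear part of $\beta_i-\widetilde{\mathrm{br}}_i$ is then $L_+\bar h+L_-(h_i-\bar h)$, where
$$L_+=I-T,\qquad L_-=I+\frac{T}{n-1}.$$
A shared model sees only $L_+$. Integration by parts gives
$$\langle h,Th\rangle=\langle h,\chi h\rangle-\tfrac12s(1)f(1)h(1)^2,\qquad \chi=\tfrac32s'+\frac{sf'}{2f}. \tag{2}$$
For the uniform prior, $\chi=3/(2n)$.

### 3.2. Exact and Approximate Gradients

**Lemma 3.2.** *Under Assumption 2.1, with $a_i=h_i(1)$, both methods satisfy*
$$g_i=\big\langle L_+\bar h+L_-(h_i-\bar h),\psi\big\rangle+\kappa\sum_j(a_i-a_j)_+\,\psi(1)+O(\|\theta\|^2). \tag{3}$$

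1. *For the BR gradient, $\kappa=0$, and the remainder is $O(r)$-Lipschitz on the ball $\|\theta\|\le r$.*
2. *For the approximate BR gradient, $\kappa=\gamma/\big((n-1)^2s(1)\big)$.*

The two methods thus differ at first order as soon as the top bids differ.

Intuitively, the derivative in $T$ transports errors across types. A common error moves toward high values and exits at $v=1$. A difference between bidders moves toward low values, so it needs a boundary condition at $v=1$. The auction supplies one, because top bids coincide in equilibrium.

The exact method barely enforces this condition. If a top bid is too high by $\varepsilon$, a mass $O(\varepsilon)$ of types is corrected by $O(\varepsilon)$. The approximate method gives the same types a correction of constant size.

## 4. Convergence of the BR Gradient

### 4.1. The Degree Threshold

**Assumption 4.1.** The prior is uniform, $\beta_{\theta_i}(v)=\frac{n-1}nv+\sum_{k=1}^d\theta_{ik}v^k$, and $P=I$ or $P=\Gamma^{-1}$.

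This model contains all polynomials of degree at most $d$ that vanish at zero. We have
$$L_+v^k=\frac{n-1+k}{n}\,v^k,\qquad L_-v^k=\frac{N+1-k}{N}\,v^k. \tag{4}$$

**Theorem 4.2** (Degree Threshold). *Under Assumption 4.1, the BR gradient satisfies:*

1. *If $d\le N$, it converges geometrically for all small $\alpha$. With shared parameters, this holds for every $d$.*
2. *If $d=N+1$, it converges locally for all small $\alpha$, with $\|\theta^t\|=O(1/t)$. For almost every small $\theta^0$, $\|\theta^t\|=\Theta(1/t)$.*
3. *If $d\ge N+2$, it is unstable for every $\alpha>0$. There is a ball around $0$ that the iterates leave from almost every starting point in it.*

*The escape in part 3 persists if bidder $i$ has density $1+\zeta\varphi_i$, for any fixed smooth $\varphi_i$ of integral zero and all small $|\zeta|$.*

With two bidders, quadratics converge geometrically, cubics converge at rate $1/t$, and quartics are unstable. By the last statement, the escape also occurs in asymmetric auctions, where sharing is not an option.

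### 4.2. Conditioning of the BR Distance

The objective deteriorates well before stability is lost. Define
$$K=\limsup_{\theta\to0}\Big(\frac{\sum_i\|\beta_i-\beta^*\|^2}{2\mathcal L_{\rm BR}}\Big)^{1/2},$$
the factor by which the BR distance can understate the distance to the BNE.

**Proposition 4.3** (Conditioning). *Under Assumption 4.1 with $d\le N$,*
$$\frac{N(\Pi-1)}{2N+3}\le K\le\max\Big\{4,\frac{N(\Pi+1)}{2N+3}\Big\},$$
*where*
$$\Pi=\prod_{k=1}^d\frac{N+2+k}{N+1-k}\ \ge\ \exp\frac{2d(d+2)}{2N+3}.$$

For example, ten bidders converge locally up to degree $91$, but $K>10^4$ already at degree $30$.

The flat direction behind this effect exists for every prior. Since $Th=-s^2(h/s)'$ and $sW'=W$, we have $L_-(sW^{n-1})=0$. For the uniform prior, $sW^{n-1}$ is a multiple of $v^{N+1}$, which explains the critical degree.

## 5. General Models and the Approximate BR Gradient

### 5.1. A Stability Criterion

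In this section the BR gradient is included as the case $\gamma=0$. Define
$$\gamma^*=\tfrac12\,s(1)\,\beta^{*\prime}(1).$$
This is half the equilibrium Newton step size $1/|\partial_b^2\bar u_i|$ as $v\uparrow1$. For the uniform prior, $\gamma^*=\frac{n-1}{2n^2}\le\frac18$.

Let $Q_+(h)=\langle h,L_+h\rangle$ and $Q_-(h)=\langle h,L_-h\rangle+\kappa h(1)^2$. By (2),
$$\begin{aligned}Q_+(h)&=\langle h,(1-\chi)h\rangle+\tfrac12s(1)f(1)\,h(1)^2,\\ Q_-(h)&=\Big\langle h,\Big(1+\frac{\chi}{n-1}\Big)h\Big\rangle-\frac{s(1)f(1)}{2(n-1)}\Big(1-\frac\gamma{\gamma^*}\Big)h(1)^2.\end{aligned} \tag{5}$$

**Theorem 5.1** (Stability Criterion). *Under Assumption 2.1:*

1. *If $Q_+$ and $Q_-$ are positive definite on $\mathcal H$, then for every $P$ the method converges geometrically for all small $\alpha$.*
2. *If either form takes a negative value on $\mathcal H$, then for some $P$ the method is unstable for every $\alpha>0$.*

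The *leverage* of the highest type is $\Lambda=\max_{0\ne h\in\mathcal H}h(1)^2/\|h\|^2$. It measures how freely the model can move the top bid. Under Assumption 4.1, $\Lambda=d(d+2)$.

**Corollary 5.2** (Leverage Threshold). *Let $\Lambda_\gamma=(1-\gamma/\gamma^*)\Lambda$. There are constants $C_f$ and $n_f$, depending only on $f$, such that:*

1. *For the uniform prior, case 1 of Theorem 5.1 holds if $\Lambda_\gamma<2N+3$, and case 2 holds if $\Lambda_\gamma>2N+3$.*
2. *For any prior and $n\ge n_f$, case 1 holds if $\Lambda_\gamma<2n^2-C_fn$, and case 2 holds if $\Lambda_\gamma>2n^2+C_fn$.*
3. *For any prior and any $n$, the BR gradient with features $v,\dots,v^d$ and $P=\Gamma^{-1}$ is unstable for every $\alpha>0$ once $d\ge C_fn^2$.*

With uniform values, the BR gradient is therefore stable in every polynomial basis up to $d\approx\sqrt2\,n$. In the monomial and orthonormal bases it remains stable up to $d=n^2-n+1$.

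### 5.2. Convergence of the Approximate BR Gradient

When $\gamma\ge\gamma^*$, the leverage no longer matters.

**Theorem 5.3** (Fallback Threshold). *The approximate BR gradient satisfies:*

1. *Suppose $\gamma\ge\gamma^*$, and either the prior is uniform or $n\ge n_f$. For every admissible model and every $P$, it converges geometrically for all small $\alpha$. The constants $\alpha$, $\rho$ and $C$ can be chosen to depend only on $f,\psi,P,\gamma$, and not on $n$.*
2. *Suppose $\gamma<\gamma^*$. For every prior and every $n$, there is an admissible one-parameter model in which it is unstable for all $\alpha$ and $P$.*

The parameter $\gamma$ plays no role in the local analysis of a shared model, but it decides stability for separate models. For uniform values, the default $\gamma=1$ is above the threshold.

## 6. Conclusion

Without parameter sharing, regression on exact best responses converges locally only for models of limited expressiveness. For uniform values and polynomial bids, the limit is degree $n^2-n+1$. The cause is that equality of top bids enters the BR gradient only at second order. The approximate BR gradient enforces it at first order through its fallback step, and half a Newton step at the highest type is exactly the strength required.

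## A. Related Work

**Numerical Equilibrium Solvers.** Best responses on restricted strategy spaces are used by Armantier et al. (2008) and Bosshard et al. (2020). The linearized equilibrium equations are classical, and the function $sW^{n-1}$ appears in the perturbation analysis of Fibich & Gavious (2003). Fibich & Gavish (2011; 2012) show that backward shooting is unstable and trace this to a saddle point at the lowest bid. That instability worsens as $n$ grows. The one studied here arises at the highest bid and weakens as $n$ grows.

**Learning BNE in Auctions.** Huang et al. (2025) is the closest work and the source of both algorithms. Bichler et al. (2023) show that the monotonicity and Minty conditions fail in first-price auctions. Bichler et al. (2026) nevertheless prove global convergence of utility gradient play in function space, and Bichler & Höhener (2026) study finite-dimensional versions. Both assume a common strategy and explicitly exclude separate learners. Ahunbay et al. (2026) analyze online gradient ascent through iterated elimination, and Bürgermeister et al. (2026) study its time averages in discretized auctions. These works concern the utility gradient rather than regression on best responses.

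**Techniques.** Imposing an inflow boundary condition by a sufficiently strong penalty is a standard idea for hyperbolic equations (Funaro & Gottlieb, 1991; Carpenter et al., 1994). Our observation is that the fallback step is such a penalty. The link between definiteness and stability under all preconditioners goes back to Arrow & McManus (1958). We also use the inverse bid map of Guerre et al. (2000), Müntz–Legendre polynomials (Borwein et al., 1994), and the standard cone argument of invariant manifold theory.

## B. Limitations and Future Directions

**Theoretical Limitations.** All results are local and use population gradients, and we report no experiments. The neighborhoods may depend on $n$ and on the model. In the unstable cases, we do not determine where the iterates go after they leave. Asymmetric priors are covered only by the last statement of Theorem 4.2.

**Model Constraints.** Admissible models contain the BNE and bid zero at value zero. They therefore omit the free intercept in the linear model of Huang et al. (2025). Networks with nonsmooth activations or redundant parameters need a separate argument.

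## C. Proofs

Write $\varepsilon=\|\theta\|$. Implied constants may depend on $n$ and the model unless stated otherwise. A superscript $+$ denotes the next iterate.

### C.1. Gradient Expansion

*Proof of Lemma 3.1.* Extend $F$ and the model smoothly a little beyond $v=1$, keeping positive derivatives. For small $\theta$, the functions $H_j=F\circ\beta_j^{-1}$ are defined on a fixed interval slightly longer than $[0,\beta^*(1)]$. Set
$$G_i=\prod_{j\ne i}H_j,\qquad \xi_i(b)=b+G_i(b)/G_i'(b).$$
Each $H_j$ is $b$ times a positive smooth function, and $H_j'>0$. Hence $G_i/b^{n-1}$ and $G_i'/b^{n-2}$ are positive and smooth. So $\xi_i$ is smooth in $(b,\theta)$, with $\xi_i(0)=0$.

If all opponents use the same $\beta$, then
$$\xi_i(\beta(x))=\beta(x)+\frac{\beta'(x)F(x)}{(n-1)f(x)}. \tag{6}$$
For $\beta=\beta^*$ and $x\le1$, this equals $x$. Thus $\xi_i'>0$ for small $\theta$ and a short enough extension, and $\widetilde{\mathrm{br}}_i:=\xi_i^{-1}$ is smooth on $[0,1]$.

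For $0<b<\bar b_i$, the winning probability is $G_i(b)$, so
$$\partial_b\bar u_i=G_i'(b)\,(v-\xi_i(b)). \tag{7}$$

Now let $b$ exceed exactly $\ell\ge1$ of the opponents' top bids and equal none. If $\ell<n-1$, then $b=\beta^*(1)+O(\varepsilon)$. Each remaining opponent then has $H_j(b)=1+O(\varepsilon)$ and $H_j'(b)=1/((n-1)s(1))+O(\varepsilon)$. Therefore
$$\partial_b\bar u_i=\frac{n-1-\ell}{n-1}\cdot\frac{v-\beta^*(1)}{s(1)}-1+O(\varepsilon), \tag{8}$$
and this also holds for $\ell=n-1$. Since $v-\beta^*(1)\le s(1)$, the derivative (8) is negative for small $\varepsilon$. Together with (7), this gives $\mathrm{br}_i=\min\{\widetilde{\mathrm{br}}_i,\bar b_i\}$.

The function $\widetilde{\mathrm{br}}_i$ is symmetric in the opponents' parameters. It thus suffices to linearize it when they all use $\beta=\beta^*+h+O(\varepsilon^2)$. Setting (6) equal to $v$ gives $x=v-h-sh'/\beta^{*\prime}+O(\varepsilon^2)$. Hence
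$$\widetilde{\mathrm{br}}_i=\beta(x)=\beta^*+(1-\beta^{*\prime})h-sh'+O(\varepsilon^2)=\beta^*+Th+O(\varepsilon^2).\qquad\square$$

*Proof of Lemma 3.2.* The vector $\langle\beta_i-\widetilde{\mathrm{br}}_i,\nabla_{\theta_i}\beta_i\rangle$ is smooth in $\theta$, and its linear part is the first term of (3). We compare each gradient with it.

**Exact target.** The difference is $\langle(\widetilde{\mathrm{br}}_i-\bar b_i)_+,\nabla_{\theta_i}\beta_i\rangle$, which vanishes at $\theta=0$. On $\|\theta\|\le r$, its integrand is uniformly Lipschitz in $\theta$ and is zero for $v<1-Cr$. So the difference is $O(r)$-Lipschitz.

**Approximate target.** First suppose $0<b=\beta_i(v)<\bar b_i$, and let $e=\xi_i(b)-v$. This function is smooth in $(v,\theta)$ and vanishes when $v=0$ or $\theta=0$, so $e=O(\varepsilon v)$. Since $G_i''/G_i'=O(1/b)$, equation (7) gives
$$\partial_b\bar u_i=-G_i'e,\qquad \partial_b^2\bar u_i=-G_i'\big(\xi_i'(b)+O(\varepsilon)\big)<0.$$
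The Newton rule therefore applies for small $\varepsilon$, and
$$b-\widehat{\mathrm{br}}_i=e/\xi_i'(b)+O(\varepsilon^2)=b-\widetilde{\mathrm{br}}_i+O(\varepsilon^2).$$

The types with $\beta_i(v)>\bar b_i$ lie within $O(\varepsilon)$ of $1$. Apart from finitely many of them, (8) gives $\partial_b\bar u_i=-\ell/(n-1)+O(\varepsilon)$. As $\tau<1/(n-1)$, the fallback rule applies, and
$$b-\widehat{\mathrm{br}}_i=\frac{\gamma}{n-1}\sum_{j\ne i}\mathbb I\big(\beta_i(v)>\beta_j(1)\big)+O(\varepsilon).$$
The $j$-th event has probability $(a_i-a_j)_+f(1)/\beta^{*\prime}(1)+O(\varepsilon^2)$, and $f(1)/\beta^{*\prime}(1)=1/((n-1)s(1))$. On these events, $\nabla_{\theta_i}\beta_i=\psi(1)+O(\varepsilon)$ and $\beta_i-\widetilde{\mathrm{br}}_i=O(\varepsilon)$. Integrating gives (3). $\square$

### C.2. Convergence Analysis of the BR Gradient

**Lemma C.1.** *Let $J$ be self-adjoint on a Euclidean space, with spectral radius $\lambda>\rho>0$. There is $\delta>0$ with the following property. If $\Psi-J$ is $\delta$-Lipschitz on a closed ball, then the points whose $\Psi$-orbits stay in the ball and are $O(\rho^t)$ form a null set.*

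*Proof.* Let $E$ be spanned by the eigenvectors whose eigenvalues have modulus $\lambda$, and let $\lambda'<\lambda$ be the norm of $J$ on $E^\perp$. Choose $\delta$ with $\lambda-2\delta>\max\{\rho,\lambda'+2\delta\}$.

Suppose two points in the ball differ by $\Delta$ with $\|\Delta_{E^\perp}\|\le\|\Delta_E\|$. Their images satisfy
$$\|\Delta^+_E\|\ge(\lambda-2\delta)\|\Delta_E\|,\qquad\|\Delta^+_{E^\perp}\|\le(\lambda'+2\delta)\|\Delta_E\|.$$
So the condition persists, and a nonzero such difference is not $O(\rho^t)$. The set in question is Borel and meets each translate of $E$ at most once. Fubini's theorem completes the proof. $\square$

*Proof of Theorem 4.2, parts 1 and 3.* Let $D_\pm$ be the diagonal matrices of the eigenvalues in (4), and let $S=P\Gamma\in\{\Gamma,I\}$. By Lemma 3.2, the linear part $J$ of the update acts as $I-\alpha SD_+$ on the mean $\bar\theta$, and as $I-\alpha SD_-$ on each $\theta_i-\bar\theta$.

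The map $J$ is self-adjoint for the inner product $\sum_i\theta_i^\top S^{-1}\theta_i'$, which we use throughout the proof of this theorem. The matrix $SD_\pm$ is similar to $S^{1/2}D_\pm S^{1/2}$. By Sylvester's law of inertia, its eigenvalues have the same signs as those of $D_\pm$.

If $d\le N$ and $\alpha$ is small, the spectrum of $J$ lies in $(0,1)$. With shared parameters only $D_+$ acts, and it is positive for every $d$. This proves part 1.

If $d\ge N+2$, then $J$ has an eigenvalue above $1$. Lemma C.1 with $\rho=1$ proves part 3.

For the perturbed densities, treat $\zeta$ as one more smooth parameter in Appendix C.1, with $H_j=F_j\circ\beta_j^{-1}$. Equation (7) is unchanged, and (8) holds with error $O(\varepsilon+|\zeta|)$. So the cap formula persists. The argument for the exact target shows that the update minus $J$ is $O(r+|\zeta|)$-Lipschitz on $\|\theta\|\le r$. Lemma C.1 requires no fixed point and applies again. $\square$

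*Proof of Theorem 4.2, part 2.* Let $d=N+1$ and $w=(n-1)/n$, and let $\mathbf e_d$ be the last coordinate vector. For small $\alpha$, the map $J$ is the identity on
$$E=\Big\{(c_i\mathbf e_d)_{i\le n}:\ \sum_ic_i=0\Big\}$$
and has norm $\rho<1$ on $E^\perp$. Let $c$ be the coordinates of the projection of $\theta$ on $E$, and let $Y$ be the norm of its projection on $E^\perp$. The range $R=c_{\max}-c_{\min}$ is a norm on $E$.

**Step 1: the neutral coordinates.** By partial fractions, there is a polynomial $q\in\mathcal H$ with
$$\int_0^1v^\lambda q(v)\,dv=\frac{\prod_{k=1}^{d-1}(\lambda-k)}{\prod_{k=1}^{d}(\lambda+k+1)}\qquad(\lambda\ge0).$$
Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives $q(1)=1$. Taking $\lambda=2d-1$ gives
$$0<\omega:=\langle v^{2d-1},q\rangle<\frac1{3d}.$$
Also, $q$ is orthogonal to $v,\dots,v^{d-1}$, and $\langle q,v^d\rangle>0$. So $q$ is a positive multiple of $\mathbf e_d^\top\Gamma^{-1}\psi$.

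We have $c_i=\mathbf e_d^\top S^{-1}(\theta_i-\bar\theta)/(S^{-1})_{dd}$ and $S^{-1}P=\Gamma^{-1}$. With $r_i=\beta_i-\mathrm{br}_i$, it follows that
$$c_i^+-c_j^+=c_i-c_j-2w\sigma\,\langle r_i-r_j,q\rangle \tag{9}$$
for a constant $\sigma>0$. By (4), the last term has no linear part. By Lemma 3.2, evaluating it at the projection of $\theta$ on $E$ changes it by $O(\varepsilon Y)$.

**Step 2: second-order terms on $E$.** Here $\beta_j=wv(1+z_jv^N)$ with $z_j=c_j/w$. Put $x=b/w$. Up to $O(R^3)$, inversion gives
$$\log H_j=\log x-z_jx^N+(N+\tfrac12)z_j^2x^{2N},$$
and this expansion may be differentiated in $x$. Use $\sum_{j\ne i}z_j=-z_i$, and write $Z_i=\sum_{j\ne i}z_j^2$. Up to $O(R^3)$,
$$\begin{aligned}bG_i'/G_i&=(n-1)\big[1+nz_ix^N+n(2N+1)Z_ix^{2N}\big],\\ \xi_i&=x-z_ix^{N+1}+\big[nz_i^2-(2N+1)Z_i\big]x^{2N+1}.\end{aligned}$$
Solving $\xi_i=v$ gives
$$x=v+z_iv^{N+1}+\big[(N+1-n)z_i^2+(2N+1)Z_i\big]v^{2N+1}+O(R^3).$$
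Since $N+n=n^2$ and $2N+1=2d-1$, we obtain
$$\beta_i-\widetilde{\mathrm{br}}_i=\frac1w\Big[n^2c_i^2-(2N+1)\sum_jc_j^2\Big]v^{2d-1}+O(R^3).$$

The cap contributes $(\widetilde{\mathrm{br}}_i-\bar b_i)_+$ to $r_i$. This function has height $c_i-c_{\min}+O(R^2)$ at $v=1$ and slope $w+O(R)$ on its support. Its inner product with $q$ is therefore $(c_i-c_{\min})^2/(2w)+O(R^3)$.

Let $\nu=2n^2\omega$. Up to a term common to all $i$, equation (9) becomes
$$c_i^+=c_i-\sigma\big[(c_i-c_{\min})^2+\nu c_i^2\big]+O(R^3+\varepsilon Y).$$
For small $R$, the main term is increasing in $c_i$. Hence
$$R^+=R-\sigma R\big[R+\nu(c_{\max}+c_{\min})\big]+O(R^3+\varepsilon Y).$$
Because $\sum_ic_i=0$, we have $|c_{\max}+c_{\min}|\le\frac{n-2}nR$. Moreover,
$$\nu\,\frac{n-2}{n}\le\frac{2n(n-2)}{3(n^2-n+1)}<\frac23 .$$

**Step 3: rates.** For a constant $C$ and small $\theta$, we now have
$$\begin{gathered}R-C(R+Y)^2\le R^+\le R-\tfrac\sigma3R^2+C(R^3+RY+Y^2),\\ Y^+\le\rho Y+C(R^2+Y^2).\end{gathered}$$
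Set $V=R+\eta Y$ with $\eta=\sigma/(12C)$. For small $V$ and some $\sigma'>0$,
$$V^+\le V-\tfrac\sigma5R^2-\tfrac12\eta(1-\rho)Y\le V-\sigma'V^2.$$
This proves stability and $\|\theta^t\|=O(1/t)$.

Near $0$, the cone $\{R>0,\ Y\le R\}$ is invariant, since in it
$$Y^+\le\rho R+2CR^2\le R-4CR^2\le R^+.$$
The last inequality also gives $R=\Omega(1/t)$ along any orbit that enters the cone. An orbit that never enters it has $R\le Y$ and $Y^+\le\frac{1+\rho}2Y$ at all times. By Lemma C.1 with $\lambda=1$, such orbits start in a null set. $\square$

*Proof of Proposition 4.3.* The cap term has $L^2$ norm $O(\varepsilon^{3/2})$. By Lemma 3.1,
$$2\mathcal L_{\rm BR}=n\|L_+\bar h\|^2+\sum_i\|L_-(h_i-\bar h)\|^2+o(\varepsilon^2).$$
By (4), both operators are invertible on $\mathcal H$, so $K=\max\{\|L_+^{-1}\|,\|L_-^{-1}\|\}$. Equation (2) gives $\langle h,L_+h\rangle\ge\frac14\|h\|^2$, so $\|L_+^{-1}\|\le4$. It also gives
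$$2N\langle h,L_-h\rangle=(2N+3)\|h\|^2-h(1)^2. \tag{10}$$

With $\lambda=(2N+3)/N$, this identity reads
$$\|\lambda h-L_-h\|^2=\|L_-h\|^2+\tfrac\lambda Nh(1)^2.$$
Thus $M=\lambda L_-^{-1}-I$ satisfies $M^*M=I+B$, where $B$ is positive semidefinite of rank one. All singular values of $M$ except the largest equal $1$, and so
$$\|M\|=|\det M|=\prod_{k=1}^d\Big(\frac{2N+3}{N+1-k}-1\Big)=\Pi.$$
The triangle inequality gives $\Pi-1\le\lambda\|L_-^{-1}\|\le\Pi+1$. For the lower bound on $\Pi$, sum the inequality $\log\frac{a+x}{a-x}\ge\frac{2x}a$ over $x=k+\frac12$, with $a=N+\frac32$. $\square$

### C.3. Convergence Analysis of General Models

Let $(A_\pm)_{kl}=\langle\psi_k,L_\pm\psi_l\rangle$, $x_i=\theta_i-\bar\theta$ and $p_i=\sum_j(a_i-a_j)_+$. Bars denote averages over bidders. By (3), up to $O(\varepsilon^2)$,
$$\begin{aligned}x_i^+&=x_i-\alpha P\big[A_-x_i+\kappa(p_i-\bar p)\psi(1)\big],\\ \bar\theta^+&=\bar\theta-\alpha P\big[A_+\bar\theta+\kappa\bar p\,\psi(1)\big].\end{aligned} \tag{11}$$

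*Proof of Theorem 5.1, part 1.* After a linear change of parameters, $P=I$. Choose $\mu>0$ with $Q_\pm(\psi^\top z)\ge\mu\|z\|^2$ for all $z$, and set
$$L=\|A_+\|+\|A_-\|+(n-1)\kappa\|\psi(1)\|^2.$$

The function $a\mapsto\sum_j(a-a_j)_+$ has slope between $1$ and $n-1$ on $(\min_ja_j,\max_ja_j)$. Writing covariances as sums over pairs gives
$$\sum_i(a_i-\bar a)(p_i-\bar p)\ge\sum_i(a_i-\bar a)^2,\qquad\sum_i(p_i-\bar p)^2\le(n-1)^2\sum_i(a_i-\bar a)^2.$$
Also, $\bar p=\frac1n\sum_{i<j}|a_i-a_j|\le\frac{n-1}n\sum_i|a_i-\bar a|$.

Let $X^2=\frac1n\sum_i\|x_i\|^2$, and first ignore the remainder in (11). The covariance bounds give
$$(X^+)^2\le X^2-\frac{2\alpha}n\sum_iQ_-(h_i-\bar h)+\alpha^2L^2X^2.$$
The same expansion applies to $I-\alpha A_+$, with $Q_+$ in place of $Q_-$. For $\alpha\le\mu/L^2$, we get
$$X^+\le\big(1-\tfrac{\alpha\mu}2\big)X,\qquad\|\bar\theta^+\|\le\big(1-\tfrac{\alpha\mu}2\big)\|\bar\theta\|+\alpha LX.$$
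So the norm $X+\frac\mu{4L}\|\bar\theta\|$ contracts by the factor $1-\alpha\mu/4$. With the remainder restored, it contracts by $1-\alpha\mu/5$ near $0$. Since $\|\theta\|^2=n(X^2+\|\bar\theta\|^2)$, convergence is geometric, with constants depending only on $\alpha,\mu,L$ and $P$. $\square$

*Proof of Theorem 5.1, part 2.* We use two standard facts about a map $z\mapsto Jz+O(\|z\|^2)$. First, the origin is unstable if $J$ has spectral radius above $1$. Second, if a simple eigenvalue above $1$ strictly dominates all others in modulus, then arbitrarily narrow cones around its eigenvector are locally invariant and expanded, in an adapted norm. In that case the expansion of the map is needed only on such a cone.

Suppose $Q_-(\psi^\top z)<0$, and let $A=A_-+\kappa\psi(1)\psi(1)^\top$. If $\psi(1)\neq0$, a sign change and a small perturbation of $z$ ensure $\psi(1)^\top z>0$. If $\psi(1)=0$, then (11) is linear and the half-space conditions below can be dropped.

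Take $P=zz^\top+\delta I$. At $\delta=0$, the matrix $PA$ has the simple eigenvalue $z^\top Az<0$ with eigenvector $z$, and its other eigenvalues are zero. For small $\delta>0$, it therefore has a simple eigenvalue $-\lambda<0$ that strictly dominates the others in modulus. The corresponding eigenvector $z_\delta$ satisfies $\psi(1)^\top z_\delta>0$.

Restrict to the invariant subspace $\theta_2=\dots=\theta_n$, and put $y=\theta_2-\theta_1$. On the half-space $\psi(1)^\top y\ge0$, we have $p_1=0$ and $p_2=\psi(1)^\top y$. There (11) is linear and block triangular in $(\bar\theta,y)$, with diagonal blocks $I-\alpha PA_+$ and $I-\alpha PA$.

If the first block has spectral radius above $1$, the first fact applies on the invariant subspace $y=0$. Otherwise $1+\alpha\lambda$ is simple and strictly dominant, and its eigenvector lies in the open half-space. The second fact then applies.

If instead $Q_+(\psi^\top z)<0$, use the same construction with $A=A_+$ and apply the first fact on $y=0$. $\square$

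*Proof of Corollary 5.2.* For the uniform prior, (5) gives $Q_+(h)\ge\frac14\|h\|^2$ and
$$2NQ_-(h)=(2N+3)\|h\|^2-(1-\gamma/\gamma^*)h(1)^2.$$
This proves part 1.

In the rest of the proof, implied constants depend only on $f$. Substituting $F(x)=zF(v)$ in $W$ gives
$$\beta^{*\prime}(v)=(n-1)\int_0^1\frac{f(v)}{f(F^{-1}(zF(v)))}\,z^{n-1}dz.$$
The ratio is $1+O(1-z)$ uniformly in $v$, so $\beta^{*\prime}=1+O(1/n)$. Hence $s'$, $s$ and $\chi$ are all $O(1/n)$, and
$$\frac{2(n-1)}{s(1)f(1)}=\frac{2(n-1)^2}{\beta^{*\prime}(1)}=2n^2+O(n).$$
Choose $n_f$ so that $|\chi|\le\frac34$ for $n\ge n_f$. Then (5) proves part 2.

For part 3, let $(\phi_k)$ be an orthonormal basis of $\mathcal H$, so that $\Lambda=\sum_k\phi_k(1)^2$. For the uniform prior, summing (10) over this basis and computing the trace of $L_-$ from (4) gives $\Lambda=d(d+2)$. For a general prior, comparison of norms then gives $\Lambda\ge d(d+2)/\max f$. With $\gamma=0$,
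$$\operatorname{tr}(\Gamma^{-1}A_-)=\sum_kQ_-(\phi_k)\le\Big(1+\frac{\max|\chi|}{n-1}\Big)d-\frac{s(1)f(1)}{2(n-1)}\cdot\frac{d(d+2)}{\max f}.$$
This is negative for $d\ge C_fn^2$. Then $\Gamma^{-1}A_-$ has an eigenvalue with negative real part, so the linearized update has spectral radius above $1$ for every $\alpha>0$. $\square$

*Proof of Theorem 5.3.* In part 1, $|\chi|\le\frac34$ and $\gamma\ge\gamma^*$. By (5), $Q_\pm(h)\ge\frac14\|h\|^2$ for every $h$, so Theorem 5.1 applies. In its proof, $\mu$ can be chosen to depend only on $f,\psi,P$. The constant $L$ is bounded independently of $n$, because $s$, $s'$ and $(n-1)\kappa=\gamma f(1)/\beta^{*\prime}(1)$ are.

For part 2, take $\beta_{\theta_i}=\beta^*+\theta_iv^k$. As $k\to\infty$, the norm of $v^k$ tends to $0$ while its value at $1$ stays equal to $1$. Since $\gamma<\gamma^*$, equation (5) gives $Q_-(v^k)<0$ for large $k$. Theorem 5.1 yields instability for some $P$ and every $\alpha$. Here $P$ is a positive scalar, so the conclusion holds for every $P$. $\square$
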